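\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{repone}{Theorem~\ref{thm:main}}
\newtheorem*{reptwo}{Theorem~\ref{thm:false}}
\newtheorem*{repthree}{Theorem~\ref{thm:repair}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cL}{\mathcal{L}}

\title{Revisiting the Theory of Reconstruction Flip:\\ A Simple Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph autoencoder can reconstruct unfamiliar graphs better than the graphs it was trained on.
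Kim et al.\ (NeurIPS 2024) named this behavior \textit{reconstruction flip} and studied it for a linear autoencoder on random graphs with two communities.
Their generalization theorem says that a small gradient step taken at one community strength lowers the expected loss at every strength.
Its proof fills several pages with moment formulas.
We give a short proof that needs none of them: the expected gradient is entrywise nonnegative, because a walk can be extended by one edge inside a community.
The argument proves the full statement, lowers the required number of nodes from $12$ to $8$, and gives one learning-rate bound for all strengths.
We also examine their second theorem, by which the loss falls more on graphs with stronger communities.
We show that it is false as stated, for every graph size it covers, and we prove it under a corrected size condition of optimal order.
\end{abstract}

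\section{Introduction}
\label{sec:introduction}

Graph autoencoders~\cite{kipf} embed the nodes of a graph and then try to recover the graph from the embeddings.
In graph-level anomaly detection (GLAD), a large reconstruction loss is commonly read as a sign that a graph is unlike the training data.
Kim et al.~\cite{kim} observed that this reading can fail.
A model trained on graphs with weak communities may have a smaller loss on graphs with strong ones, which is an instance of \textit{reconstruction flip}.

They support the observation with two theorems about one gradient step of a linear model.
The first says that the step helps at every community strength.
We treat it as their main theorem, since their argument for the second builds on its proof.
The second says that the step helps more at greater strengths.
We revisit both.

First, we simplify the proof of the main theorem.
To first order, the decrease in loss is the inner product of the expected gradients of the training and test distributions.
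Both gradients have nonnegative entries and a positive diagonal, and this can be seen without computing any entry.

Second, the same inner product shows that the second theorem cannot be proved at its stated strength.
When the training communities are weak enough, its inequality is reversed for test graphs with the strongest communities.
The conclusion is restored if the number of nodes is allowed to depend on the training strength.
Our contributions are the following:
\begin{itemize}[leftmargin=*]
\item \textbf{Simple proof (Theorem~\ref{thm:main}):} We prove a stronger form of \cite[Theorem~1]{kim}. The whole proof is in Appendix~\ref{app:main} and relies on no outside result.
\item \textbf{Counterexample and correction (Theorems~\ref{thm:false} and~\ref{thm:repair}):} We disprove \cite[Theorem~2]{kim}, and we find the order of the graph size that its conclusion requires.
\end{itemize}

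\section{Related Work and Preliminaries}
\label{sec:relatedwork}

This section identifies the earlier ideas we use and fixes notation.

\subsection{Related work}

\textbf{Reconstruction flip.}
The closest work is that of Kim et al.~\cite{kim}.
The model and the two statements are theirs, as is the plan of expanding in the learning rate and using positivity of the expected gradient.
Their proof of the main theorem derives six formulas for expected walk counts and eighteen for mixed moments, and then relies on the signs of six polynomials in two variables.
Later work takes reconstruction flip into account when designing detectors~\cite{zhao}, but we know of no other proof of either theorem and of no earlier correction.

\textbf{Gradient alignment and walk counting.}
Measuring transfer by an inner product of gradients is standard in continual learning~\cite{lopez,riemer}.
The inequality we use to extend a walk, Eq.~(\ref{eq:edge}), is an elementary case of Harris's correlation inequality~\cite{harris}; we prove that case directly.
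The proof of Theorem~\ref{thm:repair} uses the familiar moment-method observation that few walks repeat a node.

\subsection{Preliminary}

\textbf{Graphs and matrices.}
We identify a simple undirected graph on $\{1,\dots,n\}$ with its adjacency matrix $\bA$.
The entry $(\bA^t)_{ij}$ counts walks of length $t$ from $i$ to $j$, and $(\bA^2)_{ii}=\deg(i)$.
We write $\langle\mathbf{B},\mathbf{C}\rangle=\sum_{i,j}\mathbf{B}_{ij}\mathbf{C}_{ij}$ for the Frobenius inner product and $\lVert\cdot\rVert_F$ for its norm.

\textbf{Linear graph autoencoders.}
As in~\cite{kim}, the node feature matrix is the identity $\bI$.
A weight matrix $\bW\in\mathbb{R}^{n\times n}$ then gives the embeddings $\bA\bW$ and the loss
\[
\cL(\bA,\bW)=\lVert \bA-\bA\bW(\bA\bW)^T\rVert_F^2 .
\]

\section{Analysis of Linear Graph Autoencoders}
\label{sec:analysis}

We describe the random graphs in Section~\ref{subsec:graphs} and state our results in Section~\ref{subsec:theory}.

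\subsection{Synthetic graphs}
\label{subsec:graphs}

We use the Syn-Com model of \cite[Appendix~C.1]{kim}.
There are $n=2N$ nodes, split into two fixed communities of size $N$, so $n$ is even throughout.
At \textit{strength} $\tau\in[0,1]$, two distinct nodes are adjacent with probability $p=(1+\tau)/2$ if they share a community and with probability $1-p$ otherwise.
Edges are independent, and there are no loops.
We write $\E_\tau$ for expectation in this model.
Strength $0$ gives a uniformly random graph, and strength $1$ gives two disjoint cliques.

\subsection{Theoretical analysis}
\label{subsec:theory}

\textbf{Setting.}
Start at $\bW=\bI$ and take one expected gradient step, with learning rate $\gamma$, on graphs of strength $\tau_1$.
The new weight matrix and the resulting decrease in loss at strength $\tau_2$ are
\[
\bW'=\bI-\gamma\,\E_{\tau_1}\bigl[\nabla_{\bW}\cL(\bA,\bI)\bigr],
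\qquad
D(\gamma,\tau_1,\tau_2)=\E_{\tau_2}\bigl[\cL(\bA,\bI)-\cL(\bA,\bW')\bigr].
\]
In this notation, Theorems~1 and~2 of~\cite{kim} assert the following.
\begin{enumerate}[leftmargin=*,label=\textbf{(S\arabic*)}]
\item\label{s1} Given $n\ge12$ and $\tau_1\in(0,1]$, some $\epsilon>0$ satisfies $D(\gamma,\tau_1,\tau_2)>0$ for all $\gamma\in(0,\epsilon]$ and $\tau_2\in(0,1]$.
\item\label{s2} Given $n\ge34$ and $\tau_1\in(0,0.98]$, some $\epsilon>0$ satisfies $D(\gamma,\tau_1,\tau_2)>D(\gamma,\tau_1,\tau_1)$ for all $\gamma\in(0,\epsilon]$ and $\tau_2\in[\tau_1+0.02,1]$.
\end{enumerate}

\textbf{Theoretical results.}
All proofs are in Appendix~\ref{app:proof}.
We begin with \ref{s1}.

\begin{theorem}[Generalization across strengths]\label{thm:main}
Let $n\ge8$. There is $\epsilon>0$, depending only on $n$, such that
\[
D(\gamma,\tau_1,\tau_2)>0\qquad\text{for all }\gamma\in(0,\epsilon]\text{ and }\tau_1,\tau_2\in[0,1].
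\]
\end{theorem}

Theorem~\ref{thm:main} contains \ref{s1}, and it also covers the size $n=10$ used in the synthetic experiments of~\cite{kim}.
The idea is as follows.
The gradient is $4(\bA^4-\bA^3)$, so we must compare walks of lengths four and three.
A walk of length three from $i$ to another member of the community of $j$ extends to $j$ with probability at least $1/2$.
There are at least two such members besides $i$, and by symmetry each receives as many walks from $i$ as $j$ does, on average.
One comparison serves both the training and the test distribution, which~\cite{kim} handles by separate calculations.

We next turn to \ref{s2}.

\begin{theorem}[Failure at weak training strength]\label{thm:false}
Let $n\ge8$. There is $\delta>0$ such that
\[
D(\gamma,\tau_1,1)<D(\gamma,\tau_1,\tau_1)\qquad\text{for all }\gamma,\tau_1\in(0,\delta].
\]
\end{theorem}

Thus \ref{s2} is false for every $n\ge34$, and replacing $34$ by a larger constant does not help.
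The gap in \cite[Appendix~A.2]{kim} concerns the function $f$ used there.
It is defined as a derivative, in the test edge probability, of the first-order change in loss, but it is then identified with that change itself.
The argument therefore compares slopes where it needs to compare values.

The conclusion does hold under a size condition that depends on $\tau_1$.

\begin{theorem}[Corrected size condition]\label{thm:repair}
Let $\tau_1\in(0,0.98]$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $n\tau_1^4(\tau_1+0.01)^3\ge500$, then some $\epsilon>0$ satisfies $D(\gamma,\tau_1,\tau_2)>D(\gamma,\tau_1,\tau_1)$ for all $\gamma\in(0,\epsilon]$ and $\tau_2\in[\tau_1+0.02,1]$.
\item If $\tau_1\le10^{-4}$ and $500\le n\le\tau_1^{-4}$, then $D(\gamma,\tau_1,1)<D(\gamma,\tau_1,\tau_1)$ for all small enough $\gamma>0$.
\end{enumerate}
\end{theorem}

In other words, the size from which on the conclusion of \ref{s2} holds has order $\tau_1^{-4}$ as $\tau_1\to0$.

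\section{Implications for Reconstruction Flip}
\label{sec:implication}

The proofs also clarify what the one-step model explains.

\textbf{A lower loss does not require shared communities.}
Theorem~\ref{thm:main} allows $\tau_1=0$ or $\tau_2=0$, where there are no communities at all.
Moreover, the entrywise bounds in its proof survive any relabeling of the nodes.
The same proof therefore applies when the test graphs use a different balanced partition.
A decrease in loss is thus not, by itself, evidence that the model has learned the partition.

\textbf{Stronger communities have two competing effects.}
The leading term of $D$ is $16\gamma N^8(1+\tau_1^4\tau_2^4)$ (Appendix~\ref{app:repair}), which increases with $\tau_2$ when $\tau_1>0$.
However, the expected degree $N-(1+\tau_2)/2$ decreases with $\tau_2$.
The first effect drives Theorem~\ref{thm:repair}(a), and the second drives Theorem~\ref{thm:false}.

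\section{Discussions}
\label{sec:conclusion}

We have reduced the generalization theorem of~\cite{kim} to a comparison of walks, and we have corrected its companion.
Two limitations remain.

\textbf{Constants.}
The constants in Theorem~\ref{thm:repair} are crude.
Part (a) says nothing for $n<500$, and we do not determine the exact set of parameters for which the inequality in \ref{s2} holds.

\textbf{Scope.}
Like \ref{s1} and \ref{s2}, our results concern one step of a linear model from the identity.
They do not contradict the experiments of~\cite{kim}, which train nonlinear models for many steps, or the reported performance of the detector proposed there.

\appendix

\section{Proof}
\label{app:proof}

Throughout the proofs, let
\[
\bM(\tau)=\E_\tau[\bA^4-\bA^3],
\qquad
K(\tau_1,\tau_2)=\langle\bM(\tau_1),\bM(\tau_2)\rangle .
\]

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

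\begin{repone}[Generalization across strengths]
Let $n\ge8$. There is $\epsilon>0$, depending only on $n$, such that $D(\gamma,\tau_1,\tau_2)>0$ for all $\gamma\in(0,\epsilon]$ and $\tau_1,\tau_2\in[0,1]$.
\end{repone}

\begin{proof}
The part of $\cL(\bA,\bI+\bH)$ that is linear in $\bH$ is
\[
2\langle\bA^2-\bA,\ \bA(\bH+\bH^T)\bA\rangle=4\langle\bA^4-\bA^3,\bH\rangle .
\]
Hence $\bW'=\bI-4\gamma\bM(\tau_1)$, and the part of $D$ that is linear in $\gamma$ is $16\gamma K(\tau_1,\tau_2)$.
Each graph has a probability that is polynomial in $\tau$, so $D$ is a polynomial in $(\gamma,\tau_1,\tau_2)$, and it vanishes at $\gamma=0$.
Thus there is $C=C(n)\ge1$ with
\begin{equation}\label{eq:first}
\lvert D(\gamma,\tau_1,\tau_2)-16\gamma K(\tau_1,\tau_2)\rvert\le C\gamma^2
\qquad\text{on }[0,1]^3 .
\end{equation}
We now bound the entries $\bM(\tau)_{ij}$ from below, for any $\tau\in[0,1]$.

\medskip\noindent
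\textbf{(1) If $i=j$.}
Since $\bA$ is symmetric,
\[
(\bA^4-\bA^3)_{ii}=\sum_k(\bA^2)_{ik}\bigl((\bA^2)_{ik}-\bA_{ik}\bigr).
\]
Each term is nonnegative, because $(\bA^2)_{ik}$ is a nonnegative integer and $\bA_{ik}\le1$.
The term $k=i$ is $\deg(i)^2\ge\deg(i)$.
Therefore $\bM(\tau)_{ii}\ge(N-1)p\ge1$.

\medskip\noindent
\textbf{(2) If $i\ne j$.}
A product of entries of $\bA$ is unchanged on multiplication by $\bA_{kj}$ if it already contains that edge, and it is independent of $\bA_{kj}$ otherwise.
Summing over walks gives, for all nodes $i,k,j$ and all $t\ge0$,
\begin{equation}\label{eq:edge}
\E_\tau\bigl[(\bA^t)_{ik}\bA_{kj}\bigr]\ge\E_\tau\bigl[(\bA^t)_{ik}\bigr]\,\E_\tau[\bA_{kj}].
\end{equation}
Let $S$ be the community of $j$ with $i$ and $j$ removed, so that $\lvert S\rvert\ge N-2\ge2$.
For $k\in S$, swapping $k$ and $j$ fixes $i$ and preserves the distribution of $\bA$, so $\E_\tau[(\bA^3)_{ik}]=\E_\tau[(\bA^3)_{ij}]$.
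As $p\ge1/2$,
\[
\E_\tau\bigl[(\bA^4)_{ij}\bigr]
\ge\sum_{k\in S}\E_\tau\bigl[(\bA^3)_{ik}\bA_{kj}\bigr]
\ge\lvert S\rvert\,p\,\E_\tau\bigl[(\bA^3)_{ij}\bigr]
\ge\E_\tau\bigl[(\bA^3)_{ij}\bigr].
\]
Therefore $\bM(\tau)_{ij}\ge0$.

\medskip\noindent
\textbf{Conclusion.}
The two cases give $K(\tau_1,\tau_2)\ge n$.
By Eq.~(\ref{eq:first}), $D\ge(16n-1)\gamma>0$ whenever $0<\gamma\le\epsilon:=1/C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:false}}
\label{app:false}

\begin{reptwo}[Failure at weak training strength]
Let $n\ge8$. There is $\delta>0$ such that $D(\gamma,\tau_1,1)<D(\gamma,\tau_1,\tau_1)$ for all $\gamma,\tau_1\in(0,\delta]$.
\end{reptwo}

\begin{proof}
Put $m=N-1\ge3$ and $F=m^3(m-1)$, and let $\bu=(1,\dots,1)^T/\sqrt n$.
We shall show that
\begin{equation}\label{eq:gap}
K(0,0)-K(0,1)\ge\frac{3F^2}{2m}.
\end{equation}
By continuity, $K(\tau_1,\tau_1)-K(\tau_1,1)\ge F^2/m$ then holds for all small $\tau_1$, and Eq.~(\ref{eq:first}) gives the theorem.

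\medskip\noindent
\textbf{(1) Strength $1$.}
The graph consists of two cliques.
Its eigenvalues are $m$ with multiplicity $2$ and $-1$ with multiplicity $2m$, and $\bA\bu=m\bu$.
Hence
\[
\langle\bu\bu^T,\bM(1)\rangle=F,
\qquad
T:=\langle\bI-\bu\bu^T,\bM(1)\rangle=F+4m\le2F .
\]

\noindent
\textbf{(2) Strength $0$.}
The distribution is invariant under all permutations of the nodes.
So $\bM(0)=\lambda\bu\bu^T+\mu(\bI-\bu\bu^T)$ for some real numbers $\lambda$ and $\mu$.
Let $w_t=\E_0[\bu^T\bA^t\bu]$, and let $d=m+\tfrac12$ be the expected degree.
Summing Eq.~(\ref{eq:edge}) over $i,k,j$ gives $w_{t+1}\ge dw_t$, and $w_0=1$.
Using also $(d-1)/(m-1)\ge d/m$, we obtain
\[
\lambda=w_4-w_3\ge(d-1)d^3\ge F\,(d/m)^4\ge F\,(1+2/m).
\]

\noindent
\textbf{Conclusion.}
Completing the square in $\mu$ and using $n-1\ge2m$, we find
\[
K(0,0)-K(0,1)=\lambda(\lambda-F)+(n-1)\mu^2-T\mu
\ge\frac{2F^2}{m}-\frac{T^2}{4(n-1)}
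\ge\frac{3F^2}{2m}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:repair}}
\label{app:repair}

\begin{repthree}[Corrected size condition]
Let $\tau_1\in(0,0.98]$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $n\tau_1^4(\tau_1+0.01)^3\ge500$, then some $\epsilon>0$ satisfies $D(\gamma,\tau_1,\tau_2)>D(\gamma,\tau_1,\tau_1)$ for all $\gamma\in(0,\epsilon]$ and $\tau_2\in[\tau_1+0.02,1]$.
\item If $\tau_1\le10^{-4}$ and $500\le n\le\tau_1^{-4}$, then $D(\gamma,\tau_1,1)<D(\gamma,\tau_1,\tau_1)$ for all small enough $\gamma>0$.
\end{enumerate}
\end{repthree}

\begin{proof}
In both parts, $N\ge250$.
Let $\bv$ equal $1/\sqrt n$ on one community and $-1/\sqrt n$ on the other, so that $\bu$ and $\bv$ are orthonormal.
The off-diagonal entries of $\bQ(\tau)=N(\bu\bu^T+\tau\bv\bv^T)$ are the edge probabilities.
With a prime denoting $d/d\tau$,
\[
\bQ^4=N^4(\bu\bu^T+\tau^4\bv\bv^T),
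\qquad
\lVert\bQ^4\rVert_F\le\sqrt2N^4,
\qquad
\lVert(\bQ^4)'\rVert_F\le4N^4 .
\]
The remainder $\bR=\bM-\bQ^4$ has entries
\[
\bR_{ij}=\sum_{a,b,c}\bigl(\E_\tau[\bA_{ia}\bA_{ab}\bA_{bc}\bA_{cj}]-\bQ_{ia}\bQ_{ab}\bQ_{bc}\bQ_{cj}\bigr)-\sum_{a,b}\E_\tau[\bA_{ia}\bA_{ab}\bA_{bj}].
\]
By independence, a term of the first sum vanishes if $a,b,c$ are distinct and lie outside $\{i,j\}$.
At most $9n^2$ triples remain.
Each expectation or product in the display is either zero or a product of at most four factors $(1\pm\tau)/2$.
It therefore lies in $[0,1]$, and its derivative has absolute value at most $2$.
Thus $\lvert\bR_{ij}\rvert\le10n^2$ and $\lvert\bR'_{ij}\rvert\le36n^2+2n^2\le40n^2$, which gives
\[
\lVert\bR\rVert_F\le80N^3,\qquad\lVert\bR'\rVert_F\le320N^3 .
\]
Now write
\[
K(\tau_1,\tau_2)=N^8(1+\tau_1^4\tau_2^4)+Z(\tau_1,\tau_2),
\]
where the first term is $\langle\bQ(\tau_1)^4,\bQ(\tau_2)^4\rangle$ and $Z$ collects the three inner products that involve $\bR$.
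By the Cauchy--Schwarz inequality and $N\ge250$, on all of $[0,1]^2$ we have
\begin{equation}\label{eq:lip}
\Bigl\lvert\frac{\partial Z}{\partial\tau_2}\Bigr\rvert
\le80N^3\cdot4N^4+\bigl(\sqrt2N^4+80N^3\bigr)\cdot320N^3\le900N^7 .
\end{equation}
Since $Z$ is symmetric, the same bound holds for $\partial Z/\partial\tau_1$.

\medskip\noindent
\textbf{Part (a).}
For $\tau_2\ge\tau_1+0.01+0.01$, the midpoint of $\tau_1$ and $\tau_2$ is at least $\tau_1+0.01$, so
\[
\frac{\tau_2^4-\tau_1^4}{\tau_2-\tau_1}=(\tau_1+\tau_2)(\tau_1^2+\tau_2^2)\ge\frac{(\tau_1+\tau_2)^3}{2}\ge4(\tau_1+0.01)^3 .
\]
Eq.~(\ref{eq:lip}) and the size condition now give
\[
K(\tau_1,\tau_2)-K(\tau_1,\tau_1)\ge(\tau_2-\tau_1)N^7\bigl(4N\tau_1^4(\tau_1+0.01)^3-900\bigr)\ge2N^7 .
\]
By Eq.~(\ref{eq:first}), $D(\gamma,\tau_1,\tau_2)-D(\gamma,\tau_1,\tau_1)\ge32\gamma N^7-2C\gamma^2>0$ for $0<\gamma\le1/C$.

\medskip\noindent
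\textbf{Part (b).}
By Eq.~(\ref{eq:gap}) and Bernoulli's inequality,
\[
Z(0,0)-Z(0,1)=K(0,0)-K(0,1)\ge\tfrac32(N-2)^7\ge\tfrac32(1-14/N)N^7\ge N^7 .
\]
Passing to $Z(\tau_1,\tau_1)-Z(\tau_1,1)$ changes three arguments, each by $\tau_1$.
So Eq.~(\ref{eq:lip}) gives
\[
K(\tau_1,\tau_1)-K(\tau_1,1)\ge N^7\bigl(1-2700\tau_1-N\tau_1^4\bigr)\ge N^7(1-0.27-0.5)>0 .
\]
Eq.~(\ref{eq:first}) completes the proof.
\end{proof}

\end{document}
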